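# A tight $1/\epsilon^2$ lower bound for online random access schemes that keep the LZ78 codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Levi, Ron and Rubinfeld (*Data Compression Conference, 2013*) showed how to add, online, an $\epsilon$-fraction of auxiliary words to the output of LZ78 so that any symbol of an $n$-bit input can be recovered in expected time $O(\log n+1/\epsilon^2)$. We prove that $\Omega(1/\epsilon^2)$ probes are necessary for every online scheme that keeps the LZ78 codewords and adds an $\epsilon$-fraction of whole words to them. The bound holds for $n^{-1/3+\delta}\le\epsilon\le\epsilon_0$, where $\delta>0$ is any constant and $\epsilon_0$ depends only on $\delta$. The auxiliary words may be arbitrary and free to read, and the answer may be wrong with probability $1/3$. For $n^{-1}\le\epsilon\le n^{-1/3}$ the optimal number of probes is $\sqrt{n/\epsilon}$, up to a factor of $n^{o(1)}$.

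In the first range we also prove a bound for schemes that buffer their input. Even if the latest $\epsilon^2n^{1-\delta}$ phrases are exempt from requests, recovering $\lceil\log n\rceil$ consecutive symbols with error probability $1/n$ takes $\Omega(1/\epsilon^2)$ probes. Our bounds do not apply to offline schemes or to schemes that re-encode the phrases.

## 1 Introduction

When a growing file is stored in compressed form, its readers need to look up individual symbols while the file is still being written. The LZ78 scheme [18] compresses online, but it does not support such lookups. Dutta, Levi, Ron and Rubinfeld [4] proved that recovering one symbol may require reading a constant fraction of its output. They also gave a remedy. Their scheme interleaves a few extra words with the LZ78 codewords, remains online, lengthens the output by a factor of at most $1+\epsilon$ with high probability, and has expected access time $O(\log n+1/\epsilon^2)$.

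The term $1/\epsilon^2$ has two sources. A position in the input is recorded only once every $\Theta(1/\epsilon)$ phrases, so the reader must add up the lengths of $\Theta(1/\epsilon)$ phrases. A length is recorded only for a $\Theta(\epsilon)$-fraction of the phrases, so each length costs a walk of $\Theta(1/\epsilon)$ steps in the LZ78 trie.

Each factor by itself is the usual price of sampling. It is much less clear that the two must multiply. The reader needs only the sum of the lengths, and the extra words could hold any information at all about the trie. In this work we show that the product cannot be avoided.

### 1.1 Our Results

We call a scheme an *online $\epsilon$-extension* of LZ78 if it keeps the $m$ codewords of LZ78 and appends, as they are produced, at most $\epsilon m$ auxiliary words (Definition 1). The scheme of [4] is of this kind. We charge the reader only for probing codewords. Below, $\delta>0$ is an arbitrarily small constant, and $\epsilon$ is at most a constant depending on $\delta$.

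Our main result (Theorem 1) is that for $\epsilon\ge 1/n$, every online $\epsilon$-extension needs
$$\Omega\left(\min\left\{1/\epsilon^2,\ n^{-\delta}\sqrt{n/\epsilon}\right\}\right)$$
probes in expectation to recover a single symbol with probability $2/3$. For $\epsilon\ge n^{-1/3+\delta}$ this is $\Omega(1/\epsilon^2)$, which matches the number of codewords probed in [4]. In particular, for $n^{-1/3+\delta}\le\epsilon\le1/\sqrt{\log n}$, the expected running time of [4] is optimal among online extensions up to a constant factor.

The exponent $1/3$ cannot be improved, since a simple extension makes $O(\sqrt{n/\epsilon})$ probes (Theorem 3). Hence for $\epsilon=n^{-a}$, with $0<a\le1$ fixed, the optimal number of probes is $n^{\min\{2a,(1+a)/2\}\pm o(1)}$.

The hard requests in Theorem 1 concern very recent phrases, so one might hope to escape the bound with a small buffer. Theorem 2 shows that for $\epsilon\ge n^{-1/3+\delta}$ even a delay of $\epsilon^2n^{1-\delta}$ phrases helps little. Recovering $\lceil\log n\rceil$ consecutive symbols with error probability $1/n$ still takes $\Omega(1/\epsilon^2)$ probes. Errorless recovery of one symbol therefore takes $\Omega(1/(\epsilon^2\log n))$ probes.

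**What is not covered.** The lower bounds say nothing about schemes that change the parsing, encode the trie differently, or store data in unused bits of the codewords. We also leave open whether $1/\epsilon^2$ probes are needed when the auxiliary words are computed offline.

### 1.2 Techniques

Our hard strings first create many disjoint paths of length $L$ in the trie. The paths start at different depths and are shuffled by random permutations, so that the depth of an endpoint depends on $L$ codewords. The string continues with *windows*, each made of $K$ phrases that extend randomly chosen paths, followed by a fixed string that we call the *ruler*. The offset of the ruler is determined by a sum of $K$ depths, so reading a symbol of the ruler reveals information about this sum.

In the main range, $K$ and $L$ are small multiples of $1/\epsilon$. Most windows then receive no auxiliary word. Since the scheme is online, the earlier auxiliary words are independent of the window. The window therefore acts as a query chosen from a set of size exponential in $K$, although the reader has only $n$ possible requests.

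We now erase a random $\Theta(1/L)$-fraction of the permutations. This hides the depths of most endpoints, yet a reader who makes $t$ probes avoids all erasures with probability $2^{-O(t/L)}$. If $t\ll KL$, a $2^{-o(K)}$-fraction of the windows can still be handled. We show that this is enough to reconstruct much of the hidden information, which is a contradiction.

Some care is needed to avoid losing a factor of $\log n$, because an answer is one bit while an auxiliary word has $\log n$ bits. We hide $\Theta(\log n)$ bits in every depth and build the ruler from $\Theta(\log n)$ square waves, each sensitive to one of these bits. We then multiply the answers obtained on independent hypothetical windows, with one window for each wave used.

### 1.3 Related Work

The closest earlier result is the $\Omega(m)$ bound of [4], which concerns the case of no auxiliary words. De and Kempa [3] proved that random access takes $\Omega(\log\log n)$ time in space $m\cdot\mathrm{polylog}\,n$. Duyster and Kociumaka [5] obtained optimal trade-offs for grammar-compressed strings in almost all parameter regimes. The last two works measure space up to constant or larger factors, so they do not address the dependence on $\epsilon$. Sadakane and Grossi [17] obtain constant access time by re-encoding the LZ78 trie offline, with an additive space overhead. For memoryless sources compressed to within $\epsilon$ of their entropy, Mazumdar, Chandar and Wornell [12] give an upper bound of $O(\epsilon^{-1}\log\epsilon^{-1})$ bit probes and, for non-dyadic sources, a lower bound of $\Omega(\log\epsilon^{-1})$.

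An extension is an online version of a *systematic* data structure. For an input of size $m$ and redundancy $r$, the usual lower bounds in that model have the form $t=\Omega(m/r)$; see Gál and Miltersen [6] and the recent framework of Garg et al. [7]. Here this form would give $\Omega(1/\epsilon)$, whereas our bound is $\Omega((m/r)^2)$. Bounds above $m/r$ are known for problems with very many queries, namely vector-matrix-vector products [2] and, for linear data structures, rigid sets [1, 13].

Our proofs use several known ideas. The erasure argument is a form of cell sampling [15, 10]; see also Golynski [8]. Cell sampling was combined with correlation bounds for one-bit answers in [11, 13]. Letting a late batch of updates play the role of a long query is in the spirit of Pătraşcu's multiphase problem [16]. Claim 4 adapts the Johnson-type argument for approximate list decoding of XOR codes (see [9]), and Claim 5 is a variant of an observation of Odlyzko [14].

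## 2 Preliminaries

Logarithms are to base 2, and $n$ is sufficiently large. "With high probability" means with probability $1-1/\mathrm{poly}(n)$. Hidden constants in lower bounds may depend on $\delta$.

**The LZ78 parsing.** LZ78 splits $x\in\{0,1\}^n$ from left to right into $m(x)$ *phrases*. Each phrase is the shortest nonempty prefix of the remaining input that is not an earlier phrase; the last phrase may be a repetition. The $j$-th *codeword* $C[j]$ consists of the last bit of the $j$-th phrase and the index of its *parent*, the phrase obtained by deleting that bit. The parent relation defines a trie, in which the depth of a phrase is its length. A *word* has $\lceil\log n\rceil+1$ bits and holds one codeword.

**Claim 1.** *Consider a list of distinct nonempty strings in which every string, with its last bit deleted, is empty or appears earlier. If $x$ begins with the concatenation of the list, then the parsing of $x$ begins with this list.*

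**Proof:** By induction, every nonempty proper prefix of the next string is an earlier phrase, and the string itself is not. ∎

**Online extensions.** We use the following model.

**Definition 1.** An *online $\epsilon$-extension* of LZ78 consists of a compression algorithm and an access algorithm, which may share random coins.

1. In step $j$ the compression algorithm outputs $C[j]$ and zero or more *auxiliary words*. These are arbitrary functions of $C[1],\dots,C[j]$ and the coins. For every $x\in\{0,1\}^n$, with high probability at most $\epsilon\, m(x)$ auxiliary words are written in total.
2. Let $A_j$ be the list of auxiliary words written in steps $1,\dots,j$, each *tagged* with the number of its step. The access algorithm receives $j$, all of $A_j$, and a position $\ell$ within the first $j$ phrases. It adaptively probes codewords among $C[1],\dots,C[j]$, and must output $x[\ell]$ with probability at least $2/3$.

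The *cost* of the extension is the maximum, over $x$, $j$ and $\ell$, of the expected number of probes.

Computation is free, and the bound on the number of auxiliary words is imposed only at the end of the input.

**The scheme of Dutta et al.** Theorem 2 of [4] gives, for $\epsilon$ at least a large constant times $\log n/\sqrt n$, an errorless online scheme with expected access time $O(\log n+1/\epsilon^2)$. With high probability its output has at most $(1+\epsilon)m(x)$ words.

To view it as an extension, regard its delimiters, positions, depths and additional pointers as auxiliary words. Each remaining word is an LZ78 codeword in which the parent is named by its address instead of its index. The tags convert between the two at no cost. The $O(\log n)$ term is spent on a binary search and on following the additional pointers, and both use only $A_j$. So the cost of this extension is $O(1/\epsilon^2)$.

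## 3 A Family of Hard Strings

### 3.1 The Construction

**Parameters.** Fix $0<\delta<1/3$, and put $\beta=\delta/2$ and $\kappa=10^{-7}\beta$. For $1/n\le\epsilon\le\epsilon_0$ define
$$K=\left\lfloor\kappa\min\{1/\epsilon,\ n^{1-2\beta}\}\right\rfloor,\qquad L=\left\lfloor\min\{K,\ n^{-\beta}\sqrt{n/K}\}\right\rfloor .$$
We take $\epsilon_0$ small enough that $K\ge10^6$. Note that $1\le L\le K$ and
$$KL=\Omega\left(\min\{1/\epsilon^2,\ n^{-\delta}\sqrt{n/\epsilon}\}\right).\tag{1}$$
Indeed, if $1/\epsilon\le n^{1-2\beta}$ then $K=\Theta(1/\epsilon)$. Otherwise $K=\Omega(n^{1-\delta})$, while $\sqrt{n/\epsilon}\le n$.

Next let
$$h=20\left\lfloor\frac{\beta\log n}{200}\right\rfloor,\quad H=2^h,\quad G=\left\lfloor\frac{n^{1-\beta}}{L^2H}\right\rfloor,\quad N=GH,\quad W=\left\lfloor\frac{NL}{K}\right\rfloor .$$
Since $H\le n^{\beta/10}$ and $L^2\le n^{1-2\beta}/K$, we have
$$G\ge Kn^{\beta/2},\qquad NL^2\le n^{1-\beta},\qquad NL\ge\sqrt n,\qquad \log n\le 20h/\beta .\tag{2}$$

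**Labels and tables.** A *label* is a string $v\in\{0,1\}^h$. Its value is $\mathrm{val}(v)=\sum_{a=1}^h v_a4^a$, which is less than $Y:=2\cdot4^h\le2n^{\beta/5}$. A *column* is a pair $(g,v)\in[G]\times\{0,1\}^h$, and we identify the set of columns with $[N]$. A *labeling* $z$ assigns a label $z_c$ to every column $c$, so there are $2^{Nh}$ labelings.

Let $X=(\sigma_{g,i})_{g\in[G],\,i\in[L]}$ consist of independent uniform permutations of $\{0,1\}^h$, which we call *tables*. They define the labeling $z(X)$ by
$$z(X)_{(g,v)}=\sigma_{g,1}(\sigma_{g,2}(\cdots\sigma_{g,L}(v)\cdots)).$$
For a labeling $z$ and a tuple $Q=(c_1,\dots,c_K)\in[N]^K$, let $S_z(Q)=\sum_{k=1}^K\mathrm{val}(z_{c_k})$.

In $z(X)$ every label occurs equally often. Hence for uniform $Q$ the mean of $S_{z(X)}(Q)$ is an integer $\mu$ that does not depend on $X$. With $J=Y\lceil\sqrt K\log n\rceil$, Hoeffding's inequality gives
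$$\Pr_Q\left[\,|S_{z(X)}(Q)-\mu|>J\,\right]\le1/n^2.\tag{3}$$

**The string.** The *ruler* $R$ is a fixed binary string of length at most $n^{\beta/4}\sqrt K$, to be specified later. Choose $X$ and $Q_1,\dots,Q_W\in[N]^K$ uniformly and independently. The string $x$ is the concatenation of the following four parts.

1. All distinct nonempty prefixes, in a fixed order of nondecreasing length, of the string $1R$ and of the $N$ strings $p_0(g,v)=0^{1+\mathrm{val}(v)}\,1\,\langle g\rangle$. Here $\langle g\rangle$ is a $\lceil\log G\rceil$-bit name for $g$.
2. For $i=1,\dots,L$, and for all columns $(g,v)$ in a fixed order, the string $p_i(g,v)=p_{i-1}(g,\sigma_{g,i}(v))\,0$.
3. For $s=1,\dots,W$, the $s$-th *window*. For each entry $c$ of $Q_s$ in turn, it contains the string $p_L(c)\,0^e$, where $e$ counts the occurrences of $c$ in $Q_1,\dots,Q_s$ up to and including this one. The window closes with $1Rw_s$, where $w_s$ is the $s$-th string in the sequence $0,1,00,01,\dots$.
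4. A run of 1s that brings the length to $n$.

We say that the construction *overflows* if Parts 1–3 are longer than $n$. Otherwise, by Claim 1, the strings listed in Parts 1–3 are phrases of $x$. Let $P_s$ be the number of symbols that precede window $s$.

**Claim 2.** *The construction overflows with probability $o(1)$. If it does not overflow, the following hold.*

1. *$m(x)\le10NL$.*
2. *The codewords of Part 1 are fixed. The codeword of $p_i(g,v)$ is determined by the table $\sigma_{g,i}$. The codewords of window $s$ are determined by $Q_1,\dots,Q_s$.*
3. *Let $S=S_{z(X)}(Q_s)$. There is an integer $\lambda_s$, determined by $Q_1,\dots,Q_s$, such that $P_{s+1}=P_s+\lambda_s+S+|R|+|w_s|$ and*
$$x[P_s+\lambda_s+k]=R[k-S]\qquad\text{whenever }1\le k-S\le|R|.$$

**Proof:** The prefixes of $1R$ have total length $O(n^{\beta/2}K)=o(n)$. The closing phrases have total length $O(Wn^{\beta/4}\sqrt K)=o(n)$. Parts 1–3 contain $O(NL)$ other phrases. Each has expected length $O(L+Y)$, because the expectation of each exponent $e$ is at most $1+WK/N\le 1+L$. Their expected total length is thus $O(NL^2Y)=o(n)$, and Markov's inequality bounds the probability of overflow.

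Part 1 has at most $|R|+1+Y+4N\le5N$ phrases. Part 2 has $NL$, and Part 3 has $W(K+1)\le2NL$. The phrases of Part 4, except possibly the last, have distinct lengths, so there are at most $\sqrt{2n}+1\le2NL$ of them. This proves Item 1.

Item 2 holds because the index of $p_i(g,v)$ is fixed, and because the parent of $p_L(c)0^e$ is either $p_L(c)$ or the phrase of the previous occurrence of $c$.

For Item 3, note that $|p_L(c)|=2+\lceil\log G\rceil+L+\mathrm{val}(z(X)_c)$. Hence the number of symbols in window $s$ before its copy of $R$ is $S$ plus a quantity determined by $Q_1,\dots,Q_s$. ∎

**Advice.** Since $\epsilon\le\kappa/K$, the number of auxiliary words allowed on $x$ is
$$\epsilon\,m(x)\le10\kappa NL/K\le\min\{10\kappa N,\ 20\kappa W\}.\tag{4}$$
There are at most $4n^2$ tagged words, so there are at most $n^{3k}$ lists of at most $k$ tagged words. An *advice* is a list of at most $10\kappa N$ tagged words together with a number in $[n]$. By (2), the number of advices is at most $n^{30\kappa N+1}\le2^{0.1Nh}$.

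The *true advice* for window $s$ is $(A_j,P_s)$, where $j$ is the last step before that window. If this pair is undefined or is not an advice, we use a fixed default advice. Because the scheme is online, the true advice depends only on $X$, on $Q_1,\dots,Q_{s-1}$ and on the coins.

### 3.2 Erasing Tables

Keep each table with probability $2^{-4/L}$ and *erase* it otherwise, independently of $X$ and of the other tables. The *view* $V$ specifies which tables were erased and gives the contents of the rest. The next claim says that the view and an advice cannot narrow down $z(X)$ by much.

**Claim 3.** *Suppose that every advice $\alpha$ and view $V$ are assigned a set $\mathcal L(\alpha,V)$ of at most $2^{0.7Nh}$ labelings. Then*
$$\Pr\left[z(X)\in\mathcal L(\alpha,V)\text{ for some }\alpha\right]<2^{-G/40}.$$

**Proof:** Call $g\in[G]$ intact if none of its $L$ tables is erased. This has probability $1/16$. By a Chernoff bound, more than $G/8$ indices are intact with probability at most $e^{-G/48}$.

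Fix a view with at most $G/8$ intact indices. Conditioned on it, the compositions $\sigma_{g,1}\circ\dots\circ\sigma_{g,L}$ for the other indices are independent uniform permutations. So $z(X)$ equals any given labeling with probability at most
$$(H!)^{-7G/8}\le(H/e)^{-7N/8}\le2^{-0.85Nh}.$$
The union of the sets $\mathcal L(\alpha,V)$ over all $\alpha$ has at most $2^{0.8Nh}$ elements. The probability in the claim is therefore at most $e^{-G/48}+2^{-0.05Nh}<2^{-G/40}$. ∎

Consider a deterministic procedure that receives some explicit input and reads at most $\tau\le GL$ tables. We *pad* it by letting it finish with reading the first unread tables, until it has read exactly $\tau$ distinct ones. A run *survives* if it reads no erased table. We use two properties of padded procedures.

* **(S1)** The view and the explicit input determine whether the run survives, and its output if it does.
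* **(S2)** For every fixed $X$ and explicit input, the run survives with probability exactly $\rho=2^{-4\tau/L}$.

The padding ensures that correct and incorrect runs are equally likely to survive.

## 4 A Lower Bound for Random Access

In this section we choose the ruler, show that few labelings can agree with a given collection of readings of it, and deduce the main theorem.

**The ruler.** Let $R=R_1\cdots R_h$, where $R_a$ lists the bits $\lfloor k/4^a\rfloor\bmod2$ for $k=-\mu-J,\dots,-\mu+J+Y-1$. Its length is $h(2J+Y)\le n^{\beta/4}\sqrt K$. We refer to $a\in[h]$ as a *level* and to $r\in\{0,\dots,Y-1\}$ as an *offset*.

Put $o_a=(a-1)(2J+Y)+\mu+J+1$ and $S=S_{z(X)}(Q_s)$. If $|S-\mu|\le J$, then Claim 2 gives
$$x[P_s+\lambda_s+o_a+r]=\lfloor(r-S)/4^a\rfloor\bmod2.\tag{5}$$
For any labeling $z$ define
$$\varphi_{z,a}(Q,r)=\sin\frac{\pi\,(r-S_z(Q)+1/2)}{4^a}.$$
The bit in (5) is 0 when $\varphi_{z(X),a}(Q_s,r)$ is positive, and 1 when it is negative. Since $4^a$ divides $Y$, the product formula for sines gives
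$$\mathbb E_r\left[\varphi_{z,a}(Q,r)\,\varphi_{z',a}(Q,r)\right]=\frac12\cos\frac{\pi\,(S_z(Q)-S_{z'}(Q))}{4^a}.\tag{6}$$
In particular, $\mathbb E_r|\varphi_{z,a}|\ge\mathbb E_r\,\varphi_{z,a}^2=1/2$.

**Combining the levels.** Let $I$ be a set of $h/2$ levels. Let $q=(q_a)_{a\in I}$ consist of independent uniform pairs $(Q,r)$, one for each level in $I$. Define
$$\Phi_z(q)=\prod_{a\in I}\varphi_{z,a}(q_a),\qquad \langle f,f'\rangle=\mathbb E_q[f(q)f'(q)],\qquad\theta=2^{-Kh/5000}.$$

**Claim 4.** *For every function $f$ with values in $[-1,1]$, at most $2^{0.7Nh}$ labelings $z$ satisfy $\langle f,\Phi_z\rangle\ge\theta$.*

**Proof:** Given labelings $z,z'$ and a level $a$, let $d$ be the fraction of columns $c$ for which $z_c$ and $z'_c$ differ in bit $a$. Say that $a$ *separates* $z$ and $z'$ if $1/50\le d\le49/50$. Say that $z$ and $z'$ are *far* if at least $h/20$ levels of $I$ separate them.

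We first show that far labelings give almost orthogonal functions. Fix $a$, and let
$$\zeta_c=\exp\left(\mathbf i\pi\,(\mathrm{val}(z_c)-\mathrm{val}(z'_c))/4^a\right).$$
By (6) and the independence of the entries of $Q$,
$$\left|\mathbb E_{Q,r}[\varphi_{z,a}\varphi_{z',a}]\right|\le|\mathbb E_c\,\zeta_c|^K.$$
In $\mathrm{val}(v)/4^a$, the bits above $a$ contribute an even integer, and the bits below $a$ contribute a number in $[0,1/3)$. Thus the argument of $\zeta_c$ is within $\pi/3$ of $0$ if $z_c$ and $z'_c$ agree in bit $a$, and within $\pi/3$ of $\pi$ otherwise. For two columns $c,c'$ of different kinds we get $\mathrm{Re}(\zeta_c\overline{\zeta_{c'}})\le1/2$. Such pairs form a $2d(1-d)$-fraction of all pairs. So if $a$ separates $z$ and $z'$, then
$$|\mathbb E_c\,\zeta_c|^2\le1-d(1-d)\le2^{-1/50}.$$
The inner product $\langle\Phi_z,\Phi_{z'}\rangle$ factors over the levels. For far labelings we conclude that
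$$|\langle\Phi_z,\Phi_{z'}\rangle|\le2^{-Kh/2000}\le\theta^2/2.$$

Next we count the labelings $z'$ that are not far from a given $z$. Some $0.45h$ levels do not separate $z$ and $z'$. At each such level, the $N$ bits of $z'$ are within Hamming distance $N/50$ of those of $z$ or of their complement. As the binary entropy of $1/50$ is below $0.142$, this leaves at most $2^{0.15N}$ choices. The number of such $z'$ is therefore at most
$$2^h\cdot2^{0.15N\cdot0.45h}\cdot2^{0.55Nh}\le2^{0.65Nh}.$$

Finally, among the labelings with $\langle f,\Phi_z\rangle\ge\theta$, take a maximal family $z^1,\dots,z^k$ of pairwise far ones. By the Cauchy–Schwarz inequality,
$$k^2\theta^2\le\Big\|\sum_{j}\Phi_{z^j}\Big\|^2\le k+k^2\theta^2/2.$$
Hence $k\le2/\theta^2\le2^{0.05Nh}$. By maximality, every labeling in question fails to be far from some $z^j$, and the claim follows. ∎

**Theorem 1.** *For every constant $0<\delta<1/3$ there is $\epsilon_0>0$ such that for $1/n\le\epsilon\le\epsilon_0$, every online $\epsilon$-extension of LZ78 has cost*
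$$\Omega\left(\min\{1/\epsilon^2,\ n^{-\delta}\sqrt{n/\epsilon}\}\right).$$

**Proof:** We may assume that the error probability is at most $1/100$. To achieve this, run a constant number of independent copies on the same codewords, precede each auxiliary word by a word naming its copy, and take the majority answer. This changes $\epsilon$ and the cost by constant factors. By (1), it now suffices to rule out a cost of $t\le10^{-7}KL$.

*Fixing a window.* For a window number $s$, consider the following procedure. It knows the coins and $Q_1,\dots,Q_{s-1}$, and it receives an advice $\alpha=(A,P)$, a level $a$ and a pair $(Q,r)$. It sets $Q_s=Q$ and simulates the access algorithm at the last step of window $s$, with auxiliary list $A$ and position $P+\lambda_s+o_a+r$. By Claim 2, each probe requires reading at most one table.

If the simulation returns a bit $b$ within $T=\lceil100t\rceil$ probes, the procedure outputs $(-1)^b$. Otherwise it stops and outputs $1$. We say that it *fails* if its output is not the sign of $\varphi_{z(X),a}(Q,r)$.

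Choose $X$, all the windows, the coins, $s$, $a$ and $r$ at random, and run the procedure on the true advice and on $Q=Q_s$. By (5), it fails only if one of the following occurs.

* The construction overflows, more than $\epsilon\,m(x)$ auxiliary words are written, or $|S-\mu|>J$. This has probability $o(1)$.
* None of these occurs, but an auxiliary word is written during window $s$. By (4), this has probability at most $20\kappa$.
* The access algorithm, on the true request, errs or makes more than $T$ probes. This has probability at most $2/100$.

The total is less than $1/32$. Fix the coins, $s$ and $Q_1,\dots,Q_{s-1}$ so that the failure probability remains at most $1/32$. The true advice is now a function $\alpha(X)$ of $X$ alone.

*Fixing the levels.* Let $\eta_a(X)$ be the failure probability over $(Q,r)$, at level $a$ and with advice $\alpha(X)$. By Markov's inequality, for at least half of all $X$ the average of $\eta_a(X)$ over $a$ is at most $1/16$. For each such $X$, at least $h/2$ levels have $\eta_a(X)\le1/8$.

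Hence there is a set $I$ of $h/2$ levels such that, with probability at least $2^{-h-1}$ over $X$, we have $\eta_a(X)\le1/8$ for all $a\in I$. Call these $X$ *good*. For good $X$ and $a\in I$,
$$\mathbb E_{Q,r}\left[\text{output}\cdot\varphi_{z(X),a}\right]\ge\mathbb E|\varphi_{z(X),a}|-2\eta_a(X)\ge1/4.\tag{7}$$

*Erasing.* Given $\alpha$ and $q=(q_a)_{a\in I}$, run the procedure on $(\alpha,a,q_a)$ for every $a\in I$ and multiply the outputs. Pad this combined procedure to $\tau=hT/2\le GL$ tables. Its survival probability satisfies
$$\rho=2^{-2hT/L}\ge2^{-2\cdot10^{-5}Kh-2h}\ge2^{h+1}\theta .$$

Let $f_{\alpha,V}(q)$ be the output of the combined run if it survives, and $0$ otherwise. This is well defined by (S1). Let $\mathcal L(\alpha,V)=\{z:\langle f_{\alpha,V},\Phi_z\rangle\ge\theta\}$. By Claim 4, these sets satisfy the hypothesis of Claim 3.

Fix a good $X$. By (S2), (7) and the independence of the pairs $q_a$, the expectation over the erasures satisfies
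$$\mathbb E\,\langle f_{\alpha(X),V},\Phi_{z(X)}\rangle\ge\rho\cdot4^{-h/2}\ge2\theta .$$
The inner product never exceeds 1, so it is at least $\theta$ with probability at least $\theta$. Therefore
$$\Pr\left[z(X)\in\mathcal L(\alpha(X),V)\right]\ge2^{-h-1}\theta\ge2^{-Kh}.$$
Since $G\ge Kn^{\beta/2}>40Kh$, this contradicts Claim 3. ∎

## 5 A Lower Bound for Schemes with Delay

An extension has *delay* $\Delta$ if at step $j$ it only has to answer requests within the first $j-\Delta$ phrases. This covers a compression algorithm that looks $\Delta$ phrases ahead before it writes.

**The high-level idea.** The auxiliary words may now depend on the window that is being read. We therefore read $u$ consecutive windows together, and we let each request return $\lceil\log n\rceil$ symbols, which reveal a whole sum. The $u$ sums carry much more information than the auxiliary words written in the meantime, so we can afford to try all values of these words. Linear algebra takes the place of Claim 4.

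For $Q\in[N]^K$, let $\chi(Q)\in\mathbb R^N$ count the occurrences of each column in $Q$. Then $S_z(Q)=y$ is a linear equation in the unknowns $\mathrm{val}(z_c)$, with coefficient vector $\chi(Q)$.

**Claim 5.** *If $U\subseteq\mathbb R^N$ is a subspace of dimension at most $N/2$, then $\Pr_Q[\chi(Q)\in U]\le2^{-K/2}$.*

**Proof:** There is a set $F$ of $N/2$ coordinates whose values determine a vector of $U$. Suppose that $k$ entries of $Q$ lie outside $F$. Once their places and the other entries are fixed, the condition $\chi(Q)\in U$ determines these $k$ entries up to order. So the number of tuples with $\chi(Q)\in U$ is at most
$$\sum_k\binom Kk(N/2)^{K-k}K^k=(N/2+K)^K\le(N/\sqrt2)^K.\qquad∎$$

Let $1\le u\le N/10$. For a sequence $q$ of $u$ tuples from $[N]^K$, let $S_z(q)\in\mathbb Z^u$ be the vector of their sums. For a finite set $\Gamma$ of pairs $(q,y)$ with $y\in\mathbb Z^u$, define
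$$\mathrm{wt}(\Gamma)=|\Gamma|/N^{Ku},\qquad\Gamma_z=\{(q,y)\in\Gamma:y=S_z(q)\}.$$
Each $q$ occurs at most once in $\Gamma_z$, so $\mathrm{wt}(\Gamma_z)\le1$. Put $\xi=2^{-Ku/6}$ and $\gamma=2^{-uh/20}$.

**Claim 6.** *For every $\Gamma$, at most $2^{0.7Nh}$ labelings $z$ satisfy $\mathrm{wt}(\Gamma_z)\ge\xi+2\gamma\,\mathrm{wt}(\Gamma)$.*

**Proof:** We may assume that $\Gamma$ is nonempty. Let $U$ be a subspace of dimension less than $0.4N$. Call $q$ *poor* for $U$ if its $u$ coefficient vectors raise the dimension of $U$ by less than $u/2$. In that case more than $u/2$ of the vectors lie in the span of $U$ and their predecessors. By Claim 5 and a union bound, a uniform $q$ is poor with probability at most $2^u2^{-Ku/4}\le\xi/2$.

Let $z$ be as in the claim. Then at least half of the pairs in $\Gamma_z$ are not poor for $U$. So a uniform element of $\Gamma$ lies in $\Gamma_z$ and is not poor with probability at least $\gamma$.

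Draw $k=\lceil N/u\rceil$ elements of $\Gamma$ independently and uniformly, and collect their equations into one system. Apply the last observation to each draw, with $U$ the span of the earlier coefficient vectors. Once the rank reaches $0.4N$, require only that the draw lies in $\Gamma_z$. We find that with probability at least $\gamma^k\ge2^{-0.1Nh}$, the system has rank at least $0.4N$ and is satisfied by $z$.

A system of such rank has at most $0.6N$ free variables, so at most $2^{0.6Nh}$ labelings satisfy it. Summing the probabilities over all $z$ as in the claim shows that there are at most $2^{0.7Nh}$ of them. ∎

**Theorem 2.** *For every constant $0<\delta<1/3$ there is $\epsilon_0>0$ such that the following holds for $n^{-1/3+\delta}\le\epsilon\le\epsilon_0$. Suppose that an online $\epsilon$-extension with delay at most $\epsilon^2n^{1-\delta}$ recovers every requested substring of length $\lceil\log n\rceil$ with error probability at most $1/n$. Then it makes $\Omega(1/\epsilon^2)$ probes in expectation on some request.*

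**Proof:** In this range $L=K=\lfloor\kappa/\epsilon\rfloor$ and $W=N$. Let $\Delta=\epsilon^2n^{1-\delta}\ge K$ and $u=\lceil\Delta/K\rceil$. Since $Ku\le2\Delta$ and $G\ge\epsilon^2n^{1-\beta}/(2H)$, we have
$$G\ge Ku\,n^{\beta/2}.\tag{8}$$
Assume that every request takes at most $t\le10^{-7}KL$ probes in expectation.

*The ruler.* Let $R$ be a piece of a de Bruijn sequence, of length $2J+\lceil\log n\rceil$, whose substrings of length $\lceil\log n\rceil$ are distinct. Suppose that $S=S_{z(X)}(Q_s)$ satisfies $|S-\mu|\le J$. By Claim 2, the $\lceil\log n\rceil$ symbols of $x$ starting at position $P_s+\lambda_s+\mu+J+1$ determine $S$. Together with $P_s$, they also determine $P_{s+1}$.

*Fixing a round.* Group the windows into $\lfloor W/(2u)\rfloor\ge W/(4u)$ disjoint *rounds* of $2u$ consecutive windows. A *hint* is a list of at most $800\kappa u$ tagged words. By (2), there are at most $n^{2400\kappa u}\le2^{uh/100}$ hints. If at most $\epsilon\,m(x)$ auxiliary words are written, then by (4) the words written during a round form a hint for at least nine tenths of the rounds.

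For a given round, consider the following procedure. It knows the coins and all windows other than the first $u$ windows of the round. It receives an advice $(A,P)$, a hint, and the sequence $q$ of tuples for these $u$ windows. It simulates the access algorithm at the last step of the round, using $A$ followed by the hint as the auxiliary list.

Taking $P$ as the number of symbols before the round, the procedure decodes the $u$ sums one after another, with one request each. These requests are permitted because at least $uK\ge\Delta$ phrases follow them. If the decoding breaks down, or if it would take more than $\tau=\lceil10ut\rceil\le GL$ probes in total, the procedure stops and outputs the zero vector. We pad it to $\tau$ tables, so that $\rho\ge2^{-Ku/8}\ge8\xi$.

Choose $X$, the windows, the coins and the round at random. Give the procedure the true advice for the first window of the round, and the words actually written during the round as its hint. It outputs $S_{z(X)}(q)$ unless one of the following occurs.

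* The construction overflows, more than $\epsilon\,m(x)$ auxiliary words are written, one of the $u$ sums is farther than $J$ from $\mu$, or one of the $u$ true requests is answered incorrectly. As $u=o(n)$, this has probability $o(1)$.
* None of these occurs, but the words of the round are too many to form a hint. This has probability at most $1/10$.
* The true requests take more than $\tau$ probes in total. This has probability at most $1/10$.

We can therefore fix the coins, the round and all other windows so that, for at least half of the pairs $(X,q)$, the true advice and some hint yield the output $S_{z(X)}(q)$. The true advice is again a function $\alpha(X)$ of $X$ alone.

*Erasing.* Let $\Gamma(\alpha,V)$ be the set of pairs $(q,y)$ such that, for some hint, the run on $\alpha$ and $q$ survives and outputs $y$. This is well defined by (S1). Let $\mathcal L(\alpha,V)$ be the set of labelings that satisfy the inequality of Claim 6 for $\Gamma(\alpha,V)$.

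Write $\Gamma=\Gamma(\alpha(X),V)$. By (S2), taking expectations over $X$ and the erasures,
$$\mathbb E\,\mathrm{wt}(\Gamma_{z(X)})\ge\rho/2,\qquad\mathbb E\,\mathrm{wt}(\Gamma)\le2^{uh/100}\rho .$$
Thus $\mathrm{wt}(\Gamma_{z(X)})-2\gamma\,\mathrm{wt}(\Gamma)$ has expectation at least $\rho/4\ge2\xi$. It never exceeds 1, so it is at least $\xi$ with probability at least $\xi$. In other words,
$$\Pr\left[z(X)\in\mathcal L(\alpha(X),V)\right]\ge2^{-Ku/6}.$$
By (8), this contradicts Claim 3. ∎

A substring can be recovered one symbol at a time. So for the same $\epsilon$ and delay, errorless access to a single symbol has cost $\Omega(1/(\epsilon^2\log n))$.

## 6 A Scheme for Very Small $\epsilon$

It remains to show that the second term in Theorem 1 is needed. When $\epsilon<n^{-1/3}$, the trie has no room for $1/\epsilon$ disjoint paths of length much more than $\sqrt{\epsilon n}$. It then suffices to keep the position samples of [4] and, as suggested in an appendix of that paper, never to walk over the same node twice.

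**Theorem 3.** *For every $0<\epsilon\le1$ there is a deterministic online $\epsilon$-extension of cost $O(\sqrt{n/\epsilon})$.*

**Proof:** Let $k=\lceil1/\epsilon\rceil$. In every $k$-th step, write the total length of the phrases so far. These words identify a block of at most $k$ consecutive phrases that contains position $\ell$, and they give its starting position. Probe the codewords of the block and of all their ancestors, each once. This reveals the whole block.

The probed nodes split into at most $k$ disjoint upward paths, with $b_1,b_2,\dots$ nodes. The phrases on one path have distinct positive lengths, so $\sum_j b_j^2/2\le n$. By the Cauchy–Schwarz inequality, the number of probes is $\sum_j b_j\le\sqrt{2kn}$. ∎

Combining Theorems 1 and 3 with the scheme of [4] gives the following.

**Corollary 4.** *The least cost of an online $\epsilon$-extension of LZ78 is $\Theta(1/\epsilon^2)$ for $n^{-1/3+\delta}\le\epsilon\le\epsilon_0(\delta)$. For $n^{-1}\le\epsilon\le n^{-1/3}$ it is $\sqrt{n/\epsilon}$, up to a factor of $n^{o(1)}$.*
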